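# Learning a Stable Scalar-Output LDS from the ASOS Statistics: A Lower Bound and a Nearly Matching Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martens' ASOS algorithm fits a linear dynamical system (LDS) to a sequence of length $T$ using only $k$ lagged products and $k$ values from each end. We bound how well any method can learn from these numbers. Consider stationary Gaussian systems with scalar output, $n+1\ge2$ states, spectral radius at most $\rho<1$, and innovation variance in $[e^{-T},e^T]$. Suppose that $k\ge24(n+1)/(1-\rho)$ and that $T$ exceeds a constant times $(n+1)k\log T$. Then the minimax excess log-loss, at constant confidence, is
$$\frac{n^2}{k}\Big(\frac kT\Big)^{1/(4n)},$$
up to absolute constants and a factor $\min(k,\log T)^{1/(4n)}$. With a fixed number of lags the rate is therefore $T^{-1/(4n)}$, while the whole sequence allows $O(\log T/T)$.

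**Contents**

1. Setting and Results
2. Comparing Two Summaries
3. Proof of Claim A
4. Proof of Claim B
5. Extrapolating from $k$ Lags
6. Proof of Claim C
7. Pseudo-code for the Estimator

## 1 Setting and Results

A *model* is a stationary Gaussian LDS
$$x_{t+1}=Ax_t+\epsilon_t,\qquad y_t=Cx_t+\sqrt R\,\xi_t,$$
with $x_t\in\mathbb R^N$ and $y_t\in\mathbb R$. The noises $\epsilon_t\sim\mathcal N(0,Q)$ and $\xi_t\sim\mathcal N(0,1)$ are independent, $Q\succeq0$, $R>0$, and $A$ has spectral radius below 1.

Put $n=N-1$ and $z=e^{i\omega}$, and let $\int$ denote the average over the unit circle. We identify a model with the spectral density $f$ of $y$. Its innovation variance is $S=\exp\int\log f$. The class $\mathcal M(N,\rho)$ consists of the models with spectral radius at most $\rho$ and $|\log S|\le T$.

The *summary* of $y_1,\dots,y_T$ is
$$\mathcal S_k=\Big(\ \Big(\sum_{t=1}^{T-j}y_{t+j}y_t\Big)_{0\le j\le k},\quad y_1,\dots,y_k,\quad y_{T-k+1},\dots,y_T\ \Big).$$
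It contains everything that ASOS [12] reads once $k>\max(k_{lim},k_{lag})$. It also determines
$$\hat G=\frac1{T-k}\sum_{t=1}^{T-k}Y_tY_t',\qquad Y_t=(y_t,\dots,y_{t+k})',$$
because each entry of the sum is a lagged sum less some products of end values. So our lower bounds also cover autoregressions of order $k$, subspace methods computed from $\hat G$, and ASOS initialized by such a method, as in [2].

An *estimator* is any function of $\mathcal S_k$, possibly randomized, that returns a positive spectral density $g$. Its loss is
$$D(f,g)=\tfrac12\int\Big(\frac fg-1-\log\frac fg\Big).$$
This is the excess log-loss per step of the steady-state predictor built from $g$. That predictor may use the entire past.

Throughout, $c$ and $\kappa$ are small and large positive absolute constants that may change from line to line.

### What is proved

- **Claim A.** If $N\ge2$, $k\ge n$ and $T\ge\kappa k\log(2k)$, every estimator has worst-case loss at least $c\,(n^2/k)(k/T)^{1/(4n)}$. This holds even with $A$ nilpotent.
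- **Claim B.** Small observation noise is not needed. If $T\ge\kappa k\log(2k)$, models with $R=1$ and $1\le f\le2$ force a loss of $c^Nk^{-1}(k/T)^{1/(4N)}$. Their poles approach the unit circle.
- **Claim C.** On $\mathcal M(N,\rho)$, Claim A is tight up to $\kappa\min(k,\log T)^{1/(4n)}$, provided $k\ge24N/(1-\rho)$ and $T\ge\kappa Nk\log T$.

Fix $N\ge2$ and $\rho$, and let $T$ grow. For fixed $k\ge24N/(1-\rho)$, the minimax loss on $\mathcal M(N,\rho)$ has exact order $T^{-1/(4n)}$. Taking $k\asymp T/(N\log T)$ in Claim C gives loss $O(N^3\log T/T)$. By Claim A, a loss of $O(\log T/T)$ requires $k$ of order at least $T/(\log T)^{4/3}$.

An ASOS iteration takes time linear in $k_{lim}$. Hence no change to its approximations or its optimizer can keep the summary size independent of $T$ and also approach the worst-case accuracy of the full data.

Claim A also makes the sample size exponential in the state dimension. In its range, loss below $\varepsilon$ requires $T\ge k\,(cn^2/(k\varepsilon))^{4n}$.

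Three limitations should be noted.

- The hard models depend on $k$ and $T$, so we do not contradict Martens' consistency results for a fixed model.
- The estimator of Claim C uses exhaustive search, and its output need not be an $N$-state model.
- We prove no upper bound without a stability margin. Claim B shows that the exponent is then worse.

### Earlier work

Claims 3 and 4 of [12] show that the ASOS E-step is consistent at the true parameters. They do not bound the error of the fitted model. Walker [17] and Porat [15] study estimators based on finitely many autocovariances at a fixed invertible model.

The closest precedent is the $T^{-1/4}$ rate of moment estimators with a singular Jacobian [16]. It arises at the unit root of a first-order moving average, where likelihood methods converge at rate $1/T$ (see [5]). The case $N=2$ of Claim A, with $k$ fixed, is a minimax form of this phenomenon. We know of no earlier bound for all estimators that gives the joint dependence on $N$, $k$ and $T$.

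Sharan et al. [18] and Park and Tu [14] limit the context of the predictor. We limit the training statistics instead. Since the exact autocovariances up to lag $2N$ determine $f$, our obstruction is purely statistical. The lower bounds of Bakshi et al. [1] concern parameter recovery from the full data.

## 2 Comparing Two Summaries

The lagged sums are $k+1$ dependent quadratic forms, and $k$ may be almost as large as $T$. We therefore need a total variation bound with no dependence on dimension. We obtain it by the integration by parts of Malliavin calculus [13].

**Lemma 1.** *Let $e$ be standard Gaussian in $\mathbb R^m$. Let $F:\mathbb R^m\to\mathbb R^d$ be quadratic, with Hessians $W_1,\dots,W_d$ satisfying*
$$\sum_lW_l^2\preceq I,\qquad\Big\|\sum_l\alpha_lW_l\Big\|_F\le\|\alpha\|\quad\text{for all }\alpha.$$
*Let $s(e)$ be the $d$-th singular value of the Jacobian $G(e)$. Then for any matrix $B$ and vector $u$,*
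$$\mathrm{TV}\big(F(e),\,F(e)+Be+u\big)\le\Pr[s(e)<3/4]+\kappa(\|B\|_F+\|u\|).$$

*Proof.* We may assume $\|B\|_F\le1/4$. Let $\psi$ be $4s-2$ clipped to $[0,1]$. The first hypothesis makes $s$ 1-Lipschitz, so $\psi$ is 4-Lipschitz.

Put $r=Be+u$, $F_t=F+tr$ and $G_t=G+tB$ for $0\le t\le1$. On the support of $\psi$, the matrix $G_t^+=G_t'(G_tG_t')^{-1}$ has norm at most 4. There define
$$\alpha=(G_tG_t')^{-1}r,\qquad w=G_t'\alpha.$$
Then $G_tw=r$, $\|w\|\le4\|r\|$ and $\|\alpha\|\le16\|r\|$.

Let $\dot G$ be the matrix with rows $(W_lh)'$. The derivative of $w$ in the direction $h$ is
$$-G_t^+\dot Gw+(I-G_t^+G_t)\dot G'\alpha+G_t^+Bh.$$
Summing over an orthonormal basis of directions $h$, we have
$$\sum_h\|\dot Gw\|^2=\sum_l\|W_lw\|^2\le\|w\|^2,\qquad\sum_h\|\dot G'\alpha\|^2\le\|\alpha\|^2.$$
So the Jacobian of $w$ has Frobenius norm at most $32\|r\|+4\|B\|_F$.

Let $\varphi:\mathbb R^d\to[0,1]$ be smooth with bounded gradient, and put $V=\psi w$. Gaussian integration by parts gives
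$$\frac d{dt}\mathrm E[\psi\,\varphi(F_t)]=\mathrm E[\nabla(\varphi\circ F_t)\cdot V]=\mathrm E[\varphi(F_t)(e\cdot V-\operatorname{div}V)].$$
We use the standard inequality [13, Proposition 1.3.1]
$$\mathrm E(e\cdot V-\operatorname{div}V)^2\le\mathrm E\|V\|^2+\mathrm E\|\nabla V\|_F^2.$$
Since $\mathrm E\|r\|^2=\|B\|_F^2+\|u\|^2$, the derivative is at most $\kappa(\|B\|_F+\|u\|)$ in size. Integrate over $t$. Removing $\psi$ costs at most $\mathrm E[1-\psi]\le\Pr[s<3/4]$. □

The next lemma is of a known type (see [6]). We include a short proof.

**Lemma 2.** *Let $e$ be standard Gaussian white noise, let $\nu\ge2$, and let $\mathcal I$ be an interval with $|\mathcal I|\ge\kappa\nu\log\nu$. With probability at least $0.99$, every $u\in\mathbb R^\nu$ satisfies*
$$\sum_{t\in\mathcal I}\Big(\sum_{j=0}^{\nu-1}u_je_{t+j}\Big)^2\ge\tfrac9{16}|\mathcal I|\,\|u\|^2.$$

*Proof.* Take $M$ consecutive values of $e$ and pad them with zeros. Let $X$ be their full convolution matrix with $\nu$ columns. Then $X'X$ is the Toeplitz matrix of their lagged sums $r_j$, so
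$$\|X'X-MI\|\le\sup_\omega|\zeta(\omega)|,\qquad\zeta(\omega)=\sum_{|j|<\nu}r_je^{ij\omega}-M.$$
Each $\zeta(\omega)$ has the form $e'Ze-\operatorname{tr}Z$, with $\|Z\|\le2\nu$ and $\|Z\|_F^2\le2\nu M$. Such a form exceeds $2\|Z\|_F\sqrt x+2\|Z\|x$ in size with probability at most $2e^{-x}$ [3, Example 2.12].

By Bernstein's inequality for trigonometric polynomials, $\sup|\zeta|$ is at most twice the maximum over $8\nu$ equally spaced points. So with probability at least $0.999$,
$$\|X'X-MI\|\le\kappa\big(\sqrt{\nu M\log\nu}+\nu\log\nu\big).$$
Apply this to the $|\mathcal I|+\nu-1$ values that occur in the statement, and separately to the first and last $\nu-1$ of them. The required Gram matrix is obtained by deleting the incomplete rows of $X$. These are rows of the two short convolution matrices, so they contribute at most $\kappa\nu\log\nu$ in norm. □

For the rest of this section $n$ is any integer with $0\le n\le k$, and $T\ge\kappa k\log(2k)$. Let $e=(e_{1-n},\dots,e_T)$ be standard Gaussian, and define
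$$(\Delta e)_t=\sum_{j=0}^n(-1)^j\binom nje_{t-j},\qquad f_*=|1-z|^{2n},\qquad\mathcal I=\{k+1,\dots,T-k-n\}.$$
Note that $|\mathcal I|\ge T/2$. Choose a basis $p_0,\dots,p_k$ of the real cosine polynomials of degree at most $k$ such that
$$|\mathcal I|\int p_lp_{l'}f_*^2=\mathbf 1\{l=l'\}.$$
Let $\Gamma(p)$ be the $T\times T$ Toeplitz matrix with symbol $p$, and put
$$\Phi(y)=\big(\tfrac12y'\Gamma(p_l)y\big)_{l=0}^k.$$
Write $\partial y$ for the first and last $k$ coordinates of $y$. The pair $(\partial y,\Phi(y))$ is an invertible linear image of $\mathcal S_k$.

**Lemma 3.** *Let $v\in\mathbb R^T$ be a random vector independent of $e$, with $\partial v=0$. Let $\mu\in\mathbb R^{k+1}$ be fixed. The total variation distance between*
$$(\partial\Delta e,\ \Phi(\Delta e+v))\qquad\text{and}\qquad(\partial\Delta e,\ \Phi(\Delta e)+\mu)$$
*is at most*
$$0.01+\kappa\Big(\sum_l\mathrm E\|\Delta'\Gamma(p_l)v\|^2+\mathrm E\|\Phi(v)-\mu\|^2\Big)^{1/2}.$$

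*Proof.* Condition on $v$ and on the $e_t$ with $t\notin\mathcal I$. This fixes $\partial\Delta e$. We apply Lemma 1 to $F=\Phi(\Delta e)+\mu$, as a function of $(e_t)_{t\in\mathcal I}$.

The Hessian $W_l$ is the $\mathcal I\times\mathcal I$ Toeplitz matrix with symbol $p_lf_*$. For $p=\sum\alpha_lp_l$ this gives
$$\Big\|\sum_l\alpha_lW_l\Big\|_F^2\le|\mathcal I|\int(pf_*)^2=\|\alpha\|^2.$$
The functions $\sqrt{|\mathcal I|}\,p_lf_*$ are orthonormal trigonometric polynomials of degree at most $k+n$. Hence
$$\sum_l(p_lf_*)^2\le\frac{2(k+n)+1}{|\mathcal I|}\le1.\tag{1}$$
The square of a compression of a self-adjoint operator is at most the compression of its square. So (1) gives $\sum W_l^2\preceq I$.

The row $\alpha'G$ is the convolution of $e$ with the coefficients of $pf_*$, restricted to $\mathcal I$. Those coefficients have squared norm $\|\alpha\|^2/|\mathcal I|$. By Lemma 2, the unconditional probability that $s<3/4$ is at most $0.01$.

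Finally, the perturbation is
$$(v'\Gamma(p_l)\Delta e)_l+\Phi(v)-\mu.$$
It is affine in $(e_t)_{t\in\mathcal I}$, and its mean squared norm is the expression in parentheses in the statement. Averaging the bound of Lemma 1 completes the proof. □

The last tool is Le Cam's two-point argument.

**Lemma 4.** *Suppose the laws of $\mathcal S_k$ under $f_0$ and $f_1$ are within $1/5$ in total variation. Put*
$$\mathcal J=\int\log\frac{f_0+f_1}{2\sqrt{f_0f_1}}.$$
*For every estimator $g$ there is an $i$ such that, under $f_i$, we have $D(f_i,g)\ge\mathcal J/2$ with probability at least $2/5$.*

*Proof.* Pointwise, $D(f_0,g)+D(f_1,g)$ is minimized by $g=(f_0+f_1)/2$, and the minimum is $\mathcal J$. So outside the event $E=\{D(f_0,g)\ge\mathcal J/2\}$ we have $D(f_1,g)\ge\mathcal J/2$. Also $\Pr_0[E]+\Pr_1[E^c]\ge4/5$. □

## 3 Proof of Claim A

**Claim A.** *Let $N\ge2$, $k\ge n=N-1$ and $T\ge\kappa k\log(2k)$. There are two models in $\mathcal M(N,0)$, differing only in $R$, with the following property. Under one of them, any given estimator has*
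$$D(f,g)\ge c\,\frac{n^2}k\Big(\frac kT\Big)^{1/(4n)}$$
*with probability at least $2/5$.*

*Proof.* Take $y=\Delta e+\sigma\xi$. This is a model with state $x_t=(e_t,\dots,e_{t-n})$, nilpotent $A$, and $R=\sigma^2$. Its spectral density is $f_*+R$. For $R\le1$ we have $1\le S\le4^n+1$, so it belongs to $\mathcal M(N,0)$.

Intuitively, $R$ sets the depth of a narrow notch at frequency zero. The predictor depends strongly on that depth, but $k$ lags barely resolve it. We first compare the summary with the one obtained at $\sigma=0$.

For $r\in\{n,2n\}$, let $U_r$ be the $5k\times5k$ lower triangular Toeplitz matrix of $(1-z)^{-r}$. Its entries are at most
$$\binom{5k+r-2}{r-1}\le\frac rk\binom{5k+r-1}r\le\frac1k\Big(\frac{\kappa k}n\Big)^r.$$
Thus $\|U_r\|_F\le(\kappa k/n)^r$, and each row has norm at most $(\kappa k/n)^r/\sqrt k$. Put $\gamma=\sigma(k/n)^n$.

*The two ends.* Let $\xi^\circ$ be $\xi$ with its first and last $k$ coordinates set to zero. We can write $\xi-\xi^\circ=\Delta u$, with $u$ supported on the first and last $k$ coordinates of $e$. To do so, solve the triangular system backwards at the left end and forwards at the right end. This gives $\mathrm E\|u\|^2\le2\|U_n\|_F^2$.

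Given $\xi$, replacing $e+\sigma u$ by $e$ costs at most $\sigma\|u\|$ in total variation. So we may replace $y$ by $\Delta e+v$, where $v=\sigma\xi^\circ$, at a cost of $\kappa^n\gamma$.

*The interior.* The coefficient vectors $\chi_l$ of the polynomials $z^k(1-z)^{2n}p_l$ are orthogonal, with squared norm $1/|\mathcal I|$. The vectors $U_{2n}\chi_l$ and $U_n\chi_l$ list the coefficients of $z^kp_l$ and $z^k(1-z)^np_l$. Bessel's inequality therefore gives
$$\sum_l\int p_l^2f_*\le\frac{(\kappa k/n)^{2n}}T,\qquad\sum_l\int p_l^2\le\frac{(\kappa k/n)^{4n}}T,\qquad\sum_l\Big(\int p_l\Big)^2\le\frac{(\kappa k/n)^{4n}}{kT}.$$
Since $\partial v=0$, the product $\Gamma(p_l)v$ is an untruncated convolution. Hence
$$\sum_l\mathrm E\|\Delta'\Gamma(p_l)v\|^2\le\sigma^2T\sum_l\int p_l^2f_*\le\kappa^n\gamma^2.$$
Splitting $\Phi(v)$ into its mean and its fluctuation gives
$$\mathrm E\|\Phi(v)\|^2\le\sigma^4T^2\sum_l\Big(\int p_l\Big)^2+\sigma^4T\sum_l\int p_l^2\le\kappa^n\gamma^4\,\frac Tk.$$
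Now apply Lemma 3 with $\mu=0$. The summaries at $\sigma$ and at $0$ are within
$$0.01+\kappa^n\big(\gamma+\gamma^2\sqrt{T/k}\big)\tag{2}$$
in total variation.

*The two models.* Set
$$\delta=c_0\frac nk\Big(\frac kT\Big)^{1/(4n)},\qquad R_0=(\delta/4)^{2n},\qquad R_1=\delta^{2n}.$$
In both cases $\gamma\le c_0^n(k/T)^{1/4}$. For a small absolute constant $c_0$, the bound (2) is at most $0.05$. So the two summaries are within $0.1$ of each other.

The integrand of $\mathcal J$ is nonnegative. On the arc $|\omega|\le\delta/4$ we have $f_1/f_0\ge16^n/2$, so the integrand there is at least
$$\tfrac12\log(16^n/2)-\log2\ge\tfrac n2\log2.$$
The arc has measure $\delta/(4\pi)$. Thus $\mathcal J\ge n\delta/40$, and Lemma 4 finishes the proof. □

## 4 Proof of Claim B

**Claim B.** *Let $N,k\ge1$ and $T\ge\kappa k\log(2k)$. There are two $N$-state models with diagonal $A$, $R=1$ and $1\le f\le2$ that have the following property. Under one of them, any given estimator has*
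$$D(f,g)\ge c^Nk^{-1}(k/T)^{1/(4N)}$$
*with probability at least $2/5$.*

*Proof.* We use moment matching, as in the lower bounds for finite mixtures [9, 19]. Put $\delta=c_0k^{-1}(k/T)^{1/(4N)}\le1/2$ and $r=1-\delta$. For $i=0,1$, let $v^{(i)}$ be the stationary Gaussian process with autocovariance
$$\delta\,2^{1-2N}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\binom{2N-1}j\,r^{(j+1)|t|},\qquad0\le j\le2N-1.$$
This is a sum of $N$ independent first-order autoregressions, with total variance $\delta/2$. A unit-variance autoregression with coefficient in $[0,r]$ has spectral density at most $2/\delta$. So $v^{(i)}$ has spectral density at most 1, and $y=e+v^{(i)}$ is a model of the required kind.

The two autocovariances differ by
$$d_t=\delta\,2^{1-2N}r^{|t|}(1-r^{|t|})^{2N-1},\qquad|d_t|\le\delta(\delta|t|)^{2N-1}.$$

We use Section 2 with its $n$ equal to 0, so that $\Delta=I$. The first and last $k$ coordinates of $v^{(i)}$ can be absorbed into $e$ at a cost of $\sqrt{k\delta}$ in total variation. Let $v_i$ be what remains. Its covariance $\Sigma_i$ satisfies $\|\Sigma_i\|\le1$ and $\operatorname{tr}\Sigma_i\le T\delta/2$.

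By (1), $\sum_l\Gamma(p_l)^2\preceq(6k/T)I$. Therefore
$$\sum_l\mathrm E\|\Gamma(p_l)v_i\|^2\le3k\delta,\qquad\sum_l\operatorname{Var}\Phi_l(v_i)=\tfrac12\sum_l\operatorname{tr}\big((\Sigma_i\Gamma(p_l))^2\big)\le3k\delta.$$
The means of $\Phi_l(v_0)$ and $\Phi_l(v_1)$ differ by $\frac12\sum_{|j|\le k}(T-2k-|j|)\hat p_l(j)d_j$. So Bessel's inequality gives
$$\|\mathrm E\Phi(v_0)-\mathrm E\Phi(v_1)\|^2\le T\sum_{|j|\le k}d_j^2\le3\frac Tk(k\delta)^{4N}=3c_0^{4N}.$$
Apply Lemma 3 to both models with $\mu=\mathrm E\Phi(v_0)$. Their summaries are within $0.02+\kappa\sqrt{c_0}$, which is at most $1/5$ for small $c_0$.

Since $1\le f_i\le2$, we have
$$\mathcal J\ge\tfrac1{32}\int(f_0-f_1)^2=\tfrac1{32}\sum_td_t^2.$$
At least $1/(2\delta)$ integers $t$ lie in $[1/\delta,2/\delta]$. For each of them $1/16\le r^t\le1/e$, and so $d_t\ge c^N\delta$. Hence $\mathcal J\ge c^N\delta$, and Lemma 4 applies. □

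## 5 Extrapolating from $k$ Lags

From here on $N\ge2$ and $k\ge24N/(1-\rho)$. Each $f\in\mathcal M(N,\rho)$ factors as
$$f=S\frac{|b|^2}{|a|^2},\qquad a=\prod_{j=1}^N(1-\alpha_jz),\qquad b=\prod_{j=1}^N(1-\beta_jz),$$
with $|\alpha_j|\le\rho$ and $|\beta_j|<1$. Here $a=\det(I-zA)$.

Put $x_j(\omega)=|1-\beta_je^{i\omega}|$ and write $\beta_j=|\beta_j|e^{-i\omega_j}$. Measuring distance along the circle, we have
$$x_j(\omega)\ge|\omega-\omega_j|/\pi.\tag{3}$$

We need two further facts. The first says that the $N$ zeros cannot all approach the same point of the circle:
$$\max_jx_j(\omega)\ge(1-\rho)/2\quad\text{for every }\omega.\tag{4}$$
To see this, note that the adjugate of $I-zA$ has degree at most $N-1$. So $S|b|^2-R|a|^2$ is a trigonometric polynomial of degree at most $N-1$. Comparing coefficients of $z^N$ gives $S\prod|\beta_j|=R\prod|\alpha_j|\le R$. If (4) failed, every $|\beta_j|$ would be at least $1/2$. Then $S2^{-N}\le R\le f(\omega)\le S4^{-N}$, which is impossible.

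The second fact concerns the space $V_L=\{q/a:\deg q\le L+N\}$, for $L\ge k$. Every orthonormal system $(u_l)$ in $V_L$ satisfies, on the circle,
$$\sum_l|u_l|^2\le L+1+\sum_j\frac{1-|\alpha_j|^2}{|1-\alpha_jz|^2}\le2L.\tag{5}$$
Indeed, the middle expression is the value of the sum for the Takenaka–Malmquist orthonormal basis of $V_L$.

Let $\Gamma_L(f)$ be the covariance matrix of $L+1$ consecutive observations, and define
$$\eta_L(f,g)=\big\|\Gamma_L(f)^{-1/2}\,\Gamma_L(g-f)\,\Gamma_L(f)^{-1/2}\big\|_F.$$
Let $\mathcal P_L$ be the complex polynomials of degree at most $L$, with $\|q\|_f^2=\int|q|^2f$. Then $\eta_L$ is the Hilbert–Schmidt norm on $\mathcal P_L$ of the form $(q_1,q_2)\mapsto\int q_1\bar q_2(g-f)$.

**Lemma 5.** *There is an absolute constant $\kappa_0$ such that, for all $f,g\in\mathcal M(N,\rho)$ and all $L\ge k$,*
$$\eta_L(f,g)\le(\kappa_0L/k)^{2n}\,\eta_k(f,g).$$

*Proof.* Write $d=g-f$ and $\eta=\eta_k(f,g)$, and let $\tilde a$ be the denominator of $g$. For $h>0$ define
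$$w_h=\frac S{|a|^2}\prod_j(x_j+h)^2.$$
This is $f$ with its notches filled in to width $h$. We compare $d$ with $w_h$ at the resolution of $k$ lags, and then at the resolution of $L$ lags. Powers of $N$ are absorbed into $\kappa^n$ throughout.

*Step 1: what $k$ lags control.* Let $m=\lfloor k/(12N)\rfloor$, so that $m\ge k/(24N)\ge1/(1-\rho)$. Put $w=w_{1/m}$. We show that
$$\sup|d/w|\le\kappa^n\eta,\qquad\int(d/w)^2\le\kappa^n\eta^2/k.\tag{6}$$

Define
$$q=\Big(\frac1m\sum_{j=0}^{m-1}z^j\Big)^{2N+2},\qquad\ell=\deg q,\qquad q^\flat=q\sum_{|j|\le\ell+2N}z^j.$$
The coefficients of $q$ sum to 1. The coefficients of $q^\flat$ equal 1 at all indices from $-2N$ to $\ell+2N$. Hence $\int q\,\overline{q^\flat}\,z^j=1$ for $|j|\le2N$.

Now $|a\tilde a|^2d$ is a trigonometric polynomial of degree at most $2N$. It follows that
$$\frac{d(\omega)}{w(\omega)}=\int u_\omega\,\overline{u^\flat_\omega}\,d,\qquad u_\omega(z)=\frac{z^{\ell+2N}a(z)\tilde a(z)\,q(ze^{-i\omega})}{|a\tilde a|(e^{i\omega})\sqrt{w(\omega)}},$$
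where $u^\flat_\omega$ is defined in the same way from $q^\flat$. Both are polynomials of degree at most $3\ell+6N\le k$.

At $z=e^{i\theta}$, factor-by-factor comparison gives
$$|\tilde ab|(z)\le|\tilde a(e^{i\omega})|\prod_j\big(x_j(\omega)+1/m\big)\,(1+m|\theta-\omega|)^{2N}.$$
Also $|q(e^{i\theta})|\le\kappa^n(1+m|\theta|)^{-2N-2}$ and $|q^\flat|\le k|q|$. Therefore
$$|u_\omega|\sqrt f\le\kappa^n(1+m|\theta-\omega|)^{-2},\tag{7}$$
and $u_\omega^\flat$ satisfies the same bound multiplied by $k$. In particular,
$$\|u_\omega\|_f^2\le\kappa^n/m,\qquad\|u_\omega^\flat\|_f^2\le\kappa^nk^2/m.$$
This proves the first part of (6).

For the second part, let $X$ be the Hermitian operator on $\mathcal P_k$ that represents the form. Let $\mu_l$ be its eigenvalues and $\phi_l$ its orthonormal eigenvectors. By (7) and Young's convolution inequality, the average of $|\langle u_\omega,\phi_l\rangle_f|^2$ over $\omega$ is at most $\kappa^n/m^2$. So the average of $\|Xu_\omega\|_f^2$ is at most $\kappa^n\sum\mu_l^2/m^2=\kappa^n\eta^2/m^2$. Now use $|d/w|\le\|Xu_\omega\|_f\|u_\omega^\flat\|_f$.

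*Step 2: what controls $L$ lags.* Let $h=N/L$, which is at most $(1-\rho)/24$, and let $r=1-h$. We show that
$$\eta_L(f,g)^2\le\kappa^nL\int(d/w_h)^2.\tag{8}$$

Put $O(z)=\sqrt S\,b(r^2z)/a(z)$. On the circle $x_j+h\le3|1-\beta_jr^2z|$, so $w_h\le\kappa^n|O|^2$.

For $p\in\mathcal P_L$, let $p^*(z)=z^L\overline{p(1/\bar z)}$. The integral means of an analytic function increase with the radius, so
$$\int|pO|^2=\int|p^*O|^2\le\int|(p^*O)(z/r)|^2=r^{-2L}S\int\frac{|p(rz)b(rz)|^2}{|a(z/r)|^2}.$$
Here $r^{-2L}\le e^{4N}$ and $|a(rz)|\le2^N|a(z/r)|$. Using the monotonicity of integral means once more gives $\int|pO|^2\le\kappa^n\|p\|_f^2$.

We may therefore compute the Hilbert–Schmidt norm with the weight $|O|^2$ in place of $f$, at the cost of a factor $\kappa^n$. Let $(\phi_l)$ be an orthonormal basis of $\mathcal P_L$ for this weight. Bessel's inequality and (5) give
$$\sum_{l,l'}\Big|\int\phi_l\bar\phi_{l'}d\Big|^2\le\int\sum_l|\phi_lO|^2\Big(\frac d{|O|^2}\Big)^2\le2L\int\Big(\frac d{|O|^2}\Big)^2.$$
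This proves (8).

*Step 3: comparing the weights.* We have
$$\frac w{w_h}\le\prod_j\Big(1+\frac1{m(x_j+h)}\Big)^2.$$
By (4), at each frequency one of the $N$ bracketed factors is at most 3. Only $n$ factors remain, so
$$(w/w_h)^2\le\kappa^n\Big(1+\sum_j\big(m(x_j+h)\big)^{-4n}\Big).$$
By (3), $\int(x_j+h)^{-4n}\le h^{1-4n}$. In (8), use the integral bound of (6) for the term 1 and the supremum bound for the other terms. This gives
$$\eta_L^2\le\kappa^n\eta^2\Big(\frac Lk+NLh\,(mh)^{-4n}\Big).$$
Since $Lh=N$ and $mh\ge k/(24L)$, the lemma follows. □

## 6 Proof of Claim C

**Claim C.** *Let $N\ge2$, $0\le\rho<1$, $k\ge24N/(1-\rho)$ and $T\ge\kappa Nk\log T$. Put $\Lambda=\min(k,\log T)$. There is an estimator $g^\sharp$, depending on $N$ and $\rho$, such that under every $f\in\mathcal M(N,\rho)$,*
$$D(f,g^\sharp)\le\kappa\,\frac{n^2}k\Big(\frac{\Lambda k}T\Big)^{1/(4n)}$$
*with probability at least $0.9$.*

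We use two published results.

- **Chen, Dafnis and Paouris [4, Theorem 1(i)].** Let $Y_1,\dots,Y_M$ be centered jointly Gaussian vectors whose joint covariance is at most $p$ times its block diagonal. Then $\mathrm E\prod\varphi_t(Y_t)\le\prod(\mathrm E\varphi_t(Y_t)^p)^{1/p}$ for all nonnegative measurable $\varphi_t$.
- **Halász [8].** For each integer $\mu\ge1$ there is a polynomial $P$ of degree at most $\mu$ with $P(0)=1$, $P(1)=0$ and $|P|\le e^{2/\mu}$ on the unit disc.

We first fit a model to the observed lags. The argument is the usual one for likelihood over a finite net [11, 20], applied to overlapping windows.

**Lemma 6.** *Under the hypotheses of Claim C, one can compute from $\hat G$ a model $\hat g\in\mathcal M(N,\rho)$ such that, with probability at least $0.9$,*
$$\eta_k(f,\hat g)\le\bar\eta:=(\kappa_1N\Lambda k/T)^{1/2},$$
*where $\kappa_1$ is an absolute constant.*

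*Proof.* Write $M=T-k$ and $\Gamma_g=\Gamma_k(g)$.

*The net.* Cover the range of each $\alpha_j$, each $\beta_j$ and $\log S$ by cells of diameter $T^{-6}$. Choose one model from each product of cells that contains one. This gives a set $\mathcal G$ with $\log|\mathcal G|\le\kappa N\log T$.

For $v\in V_k$, (5) gives $|v|^2\le2k\|v\|_2^2$. So the arc $|\omega-\omega_j|\le\pi/(4k)$ carries at most half of $\|v\|_2^2$. By (3),
$$\|v\|_2\le6k\,\|(1-\beta_jz)v\|_2.$$
Moving one $\beta_j$ by $\varepsilon$ therefore changes $\|q\|_f$, for $q\in\mathcal P_k$, by a relative amount of at most $6k\varepsilon$. The same holds for one $\alpha_j$, by pointwise comparison. Hence some $g_0\in\mathcal G$ satisfies
$$(1-T^{-3})\Gamma_f\preceq\Gamma_{g_0}\preceq(1+T^{-3})\Gamma_f.\tag{9}$$

*The case $\Lambda=\log T$.* Let $\varphi_g$ be the density of $\mathcal N(0,\Gamma_g)$. Choose $\hat g\in\mathcal G$ to maximize $\mathcal L(g)=\sum_t\log\varphi_g(Y_t)$, which is a function of $\hat G$.

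By (9), $\mathrm E|\mathcal L(g_0)-\mathcal L(f)|\le\kappa/T$. So $\mathcal L(\hat g)\ge\mathcal L(f)-1$ with probability at least $0.95$.

Take any $q_1,\dots,q_M\in\mathcal P_k$ and expand them in an orthonormal basis. Cauchy–Schwarz and (5) give
$$\Big\|\sum_tz^tq_t\Big\|_f^2\le2k\sum_t\|q_t\|_f^2.$$
This says that the windows $Y_t$ satisfy the hypothesis of [4] with $p=2k$. Let $\lambda_i$ be the eigenvalues of $\Gamma_f^{-1}\Gamma_g$, and put
$$\mathcal B(g)=-\log\int_{\mathbb R^{k+1}}\sqrt{\varphi_f\varphi_g}=\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
Then
$$\mathrm E\exp\frac{\mathcal L(g)-\mathcal L(f)}{4k}\le\exp\Big(-\frac{M\mathcal B(g)}{2k}\Big).$$
Apply Markov's inequality and a union bound over $\mathcal G$. With probability at least $0.95$, every $g\in\mathcal G$ with $\mathcal L(g)\ge\mathcal L(f)-1$ has
$$\mathcal B(g)\le\frac{2k}M(\log|\mathcal G|+5)\le\frac{\kappa Nk\log T}T.$$
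The hypothesis on $T$ makes this small enough to force every $\lambda_i$ into $[1/2,2]$. In that range $\sum(\lambda_i-1)^2\le\kappa\mathcal B(g)$, as required.

*The case $\Lambda=k$.* Choose $\hat g\in\mathcal G$ to minimize $\|\Gamma_g^{-1/2}\hat G\Gamma_g^{-1/2}-I\|_F$. Let $(\phi_l)$ be a real orthonormal basis of $\mathcal P_k$. The Gaussian fourth-moment formula, Parseval's identity and (5) give
$$\mathrm E\|\Gamma_f^{-1/2}\hat G\Gamma_f^{-1/2}-I\|_F^2\le\frac2M\int\Big(\sum_l|\phi_l|^2f\Big)^2\le\frac{16k^2}T.$$
So with probability at least $0.9$ this norm is at most $\tau=(160k^2/T)^{1/2}$, and $\tau\le1/4$ by the hypothesis on $T$.

By (9), the criterion at $g_0$ is then at most $2\tau$, and hence so is the criterion at $\hat g$. It follows that $\Gamma_{\hat g}\preceq3\Gamma_f$. The triangle inequality gives $\eta_k(f,\hat g)\le\tau+3\cdot2\tau=7\tau$. □

*Proof of Claim C.* The hypothesis on $T$ ensures $\bar\eta\le1/2$. Set
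$$L=\max\Big\{k,\ \big\lfloor k\,(2\bar\eta)^{-1/(2n)}/\kappa_0\big\rfloor\Big\}.\tag{10}$$
On the event of Lemma 6 we have $\eta_L(f,\hat g)\le1/2$. This is immediate if $L=k$, and otherwise it follows from Lemma 5. Since $\frac12(1/\lambda-1+\log\lambda)\le(\lambda-1)^2$ for $|\lambda-1|\le1/2$, we obtain
$$\mathrm{KL}\big(\mathcal N(0,\Gamma_L(f))\,\|\,\mathcal N(0,\Gamma_L(\hat g))\big)\le1/4.\tag{11}$$

We now average over window lengths, a device also used in [18]. Let $\pi_j$ be the order-$j$ prediction error polynomial of $\hat g$, and let $\hat\sigma_j^2$ be its error variance. Put $g_j=\hat\sigma_j^2/|\pi_j|^2$. Let $\sigma_j^2$ be the optimal order-$j$ error variance under $f$.

The chain rule writes the left side of (11) as a sum of the nonnegative terms
$$\mathcal K_j=\tfrac12\Big(\frac{\int|\pi_j|^2f}{\hat\sigma_j^2}-1+\log\frac{\hat\sigma_j^2}{\sigma_j^2}\Big),\qquad0\le j\le L.$$
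Since $\pi_j(0)=1$ and $\pi_j$ has no zeros in the disc, $\int\log|\pi_j|=0$. Therefore
$$D(f,g_j)=\mathcal K_j+\tfrac12\log(\sigma_j^2/S).\tag{12}$$

To bound the last term for $j\ge N$, take Halász's polynomial $P$ with $\mu=\lfloor j/N\rfloor$. Then
$$q=a\prod_{i=1}^N\frac{P(\beta_iz)}{1-\beta_iz}$$
is a polynomial of degree at most $j$ with $q(0)=1$. Taking the real parts of its coefficients does not increase $\|q\|_f$. Hence
$$\sigma_j^2\le\|q\|_f^2\le Se^{4N/\mu}\le Se^{8N^2/j}.\tag{13}$$

Define $1/g^\sharp$ as the average of $1/g_j$ over the integers $j\in[L/2,L]$. The loss $D(f,g)$ is convex in $1/g$. So (11), (12) and (13) give
$$D(f,g^\sharp)\le\frac1{2L}+\frac{8N^2}L.$$
By (10), $1/L\le2\kappa_0(2\bar\eta)^{1/(2n)}/k$. Finally, $N\le2n$, and $(4\kappa_1N)^{1/(4n)}$ is bounded by an absolute constant. This proves the claim. □

## 7 Pseudo-code for the Estimator

**Algorithm 1** The estimator of Claim C

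1. **Input:** the summary $\mathcal S_k$, and $T$, $N$, $\rho$.
2. Form $\hat G$ from $\mathcal S_k$, and form the net $\mathcal G$ of Lemma 6.
3. **if** $\log T\le k$ **then** $\hat g:=\arg\min_{g\in\mathcal G}\ \operatorname{tr}(\Gamma_g^{-1}\hat G)+\log\det\Gamma_g$
4. **else** $\hat g:=\arg\min_{g\in\mathcal G}\ \|\Gamma_g^{-1/2}\hat G\Gamma_g^{-1/2}-I\|_F$
5. Set $L$ by (10), and compute the autocovariances of $\hat g$ up to lag $L$.
6. Run the Levinson recursion to obtain $(\pi_j,\hat\sigma_j^2)$ for $j\le L$.
7. **return** the reciprocal of the average of $|\pi_j|^2/\hat\sigma_j^2$ over $L/2\le j\le L$.
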